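\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}

\begin{document}
\begin{frontmatter}

\title{A third moment condition for almost sure string stability of homogeneous linear platoons with independent lossy channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks when the tracking errors of a platoon with random data loss stay bounded along sample paths, uniformly in the platoon length. We consider homogeneous linear discrete-time platoons with predecessor following, a constant time headway and independent Bernoulli channels. The linear controller and compensation strategy are arbitrary, subject to zero steady-state error, strictly string stable mean dynamics and nondegeneracy conditions. Off the boundary of the mean square string stability region, we prove that the errors caused by a change in the leader's speed are almost surely bounded if and only if the platoon is string stable in the \emph{third} moment. Every mean square string stable platoon in the class has a tail exponent $\kappa\in(2,\infty]$. If $\kappa<3$, the largest error among $N$ vehicles almost surely has upper growth exponent $(3-\kappa)/(2\kappa)$, although the mean square error of the $N$-th vehicle is $O(1/N)$. An explicit platoon shows that this happens. String stability of the mean and variance is therefore not enough.
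\end{abstract}

\begin{keyword}
Almost sure string stability; vehicle platoons; lossy channels; power-law tails.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A platoon is string stable when a disturbance at its head produces errors that are bounded uniformly over all its vehicles, however many there are \cite{SH}. This is what allows a safety margin to be fixed before the platoon length is known. When vehicles communicate through channels that drop packets, the errors become random, and one must decide which of their features should be bounded.

Most answers use the first two moments. The design in \cite{Acc} makes the expected trajectory string stable and then minimizes the variance. The $n\sigma$ string stability of \cite{Qin} is built from the mean and covariance, and \cite{Zhao} uses second moments. In \cite{Var}, string stability is defined through the mean and variance, and is characterized for additive noise channels. Sufficient conditions for string stability in expectation are given in \cite{Maass} for packet losses and in \cite{Agu} for random delays. Almost sure guarantees are obtained in \cite{Rez} for a particular controller. We know of no necessary and sufficient condition for the sample paths of a lossy platoon to be bounded uniformly in its length.

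Our starting point is the work of Gordon, Vargas and Peters \cite{GVP}. They describe a wide class of data-loss compensation strategies by a single model and study its mean square stability for a fixed number of vehicles. They show that, in a mean square stable platoon, two zeros at $z=1$ in certain transfer functions make the mean and variance of the errors vanish in steady state. They close by proposing that stochastic string stability be studied by requiring both statistics to be string stable.

In the present paper we determine what the sample paths require. The answer comes from the same two zeros, and can be explained informally as follows. A change in the leader's speed reaches vehicle $n$ as a pulse of height $n^{-1/2}$ and duration $n^{1/2}$. Between vehicles $n$ and $2n$ this pulse meets about $n^{3/2}$ transmissions. Suppose that a loss pattern which amplifies a signal by a factor $\lambda$ has probability $\lambda^{-\kappa}$. Then the pulse is brought back to unit height about $n^{(3-\kappa)/2}$ times, and the critical exponent is three.

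Our contributions concern homogeneous platoons satisfying Assumptions \ref{a:chan} and \ref{a:des} below.
\begin{itemize}
\item We prove that almost sure string stability is equivalent to third moment string stability, provided that the platoon is not exactly on the boundary of mean square string stability. The critical case $\kappa=3$ is included.
\item For mean square string stable platoons, we show that one exponent $\kappa$ determines which moments are string stable, the tail of the worst error when $3<\kappa<\infty$, and its growth with the platoon length when $\kappa\le3$.
\item We give a sufficient frequency-domain test for scalar channels and a necessary test on a single vehicle. We also exhibit a platoon whose mean and variance are string stable and whose errors are unbounded with probability one.
\end{itemize}

Power-law tails in finite-dimensional random linear recursions go back to Kesten \cite{Kes}. The closest methods in infinite dimensions are those of Junk \cite{Junk} and Junk and Lacoin \cite{JL} for directed polymers. From them we take the plan of comparing a total mass with a pointwise maximum and exploiting sub- and supermultiplicativity. Their bound $1+2/d$ on the polymer tail exponent rests on a count like the one above. Polymer weights are positive, whereas our kernels are signed and matrix valued. We replace positivity by an energy inequality (Lemma \ref{l:energy}) and by changing one transmission at a time.

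Section 2 presents the setup, and Section 3 rewrites the platoon as an equation in space and time. Section 4 contains the main results, Section 5 the example and Section 6 the conclusions. The lemmas are proved in the appendix.

\subsection{Notation and preliminaries}

We write $|\cdot|$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. A \emph{site} is a pair $t=(i,k)\in\mathbb Z^2$, with vehicle index $i(t)=i$ and time $k(t)=k$. Sites are ordered first by time and then by vehicle. For a field $F$ on $\mathbb Z^2$, $\|F\|^2=\sum_t|F(t)|^2$, and $*$ denotes convolution. The positive constants $c$ and $C$ may change from line to line. They may depend on the platoon, on exponents such as $q$, and on the leader's maneuver when it does not appear in the bound.

A function $\Phi:[0,\infty)\to[0,\infty)$ is \emph{moderate} if it is convex, $\Phi(0)=0$ and $\Phi(2x)\le K\Phi(x)$ for some $K$. For $1\le r\le r'$, the function $\Phi_{r,r'}(x)=\int_0^x\min(y^{r-1},y^{r'-1})\,dy$ is moderate and comparable to $\min(x^r,x^{r'})$. Let $d_j$ be the differences of a Hilbert space valued martingale, including its initial value. Let $z_j\ge0$ be random variables and $(\mathcal G_j)$ a filtration. Then, with constants depending only on $K$ \cite{BDG,KS},
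\begin{align}
\E\Phi\Big(\max_n\Big\|\sum_{j\le n}d_j\Big\|\Big)&\asymp\E\Phi\Big(\Big(\sum_j\|d_j\|^2\Big)^{1/2}\Big),\label{e:bdg}\\
\E\Phi\Big(\sum_j\E[z_j\mid\mathcal G_j]\Big)&\le C\,\E\Phi\Big(\sum_jz_j\Big).\label{e:conv}
\end{align}
For $\Phi(x)=x^q$ with $q>1$, Doob's inequality lets us replace the maximum by the terminal value. We also use the Kochen--Stone lemma \cite{KSt}: if $\sum_j\Pb(A_j)=\infty$ and $\Pb(A_j\cap A_l)\le C\Pb(A_j)\Pb(A_l)$ for $j\ne l$, then infinitely many $A_j$ occur with positive probability.

\section{Platooning Setup}

\subsection{Platooning with data loss}

We use the homogeneous model of \cite{GVP}. The plant, controller and compensation strategy of follower $i\ge1$ are described by
\begin{equation}\label{e:model}
\begin{aligned}
x_i(k+1)&=Ax_i(k)+\theta_i(k)Bv_i(k), & y_i(k)&=C_yx_i(k),\\
v_i(k)&=C_vx_i(k)+D_vy_{i-1}(k), & \zeta_i&=y_{i-1}-Hy_i .
\end{aligned}
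\end{equation}
Here $y_i$ is the position, $v_i(k)\in\mathbb R^{n_v}$ is the signal exposed to losses, and $\zeta_i$ is the tracking error. The filter $H(z)=1+h-hz^{-1}$ contains the time headway $h>0$. Signals are deviations from a steady formation, so they vanish for $k<0$, and $x_i(0)=0$. The leader has a deterministic acceleration $a$, that is, $y_0=(1-z^{-1})^{-2}a$.

\begin{assumption}\label{a:chan}
The variables $\theta_i(k)\in\{0,1\}$ are mutually independent, and $\Pb(\theta_i(k)=1)=p\in(0,1)$.
\end{assumption}

Let $\sigma^2=p(1-p)$, $\alpha=A+pBC_v$, and
\begin{gather*}
W=C_y(zI-\alpha)^{-1}B,\qquad L=C_v(zI-\alpha)^{-1}B,\\
T=pWD_v,\qquad M_a=1-HT,\qquad M_b=(I+pL)D_v .
\end{gather*}
The transfer functions $T$, $M_a$ and $M_b$ map the mean of $y_{i-1}$ to the means of $y_i$, $\zeta_i$ and $v_i$.

\begin{assumption}\label{a:des}
\leavevmode
\begin{enumerate}
\item $\rho(\alpha)<1$, both $M_a$ and $M_b$ have at least two zeros at $z=1$, and $b=\lim_{z\to1}M_b(z)/(z-1)^2\ne0$.
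\item $|T(e^{\jj\omega})|\le1-c\omega^2$ for $|\omega|\le\pi$.
\item The entries of $M_b$ are linearly independent over $\mathbb R$, and so are those of $W$.
\end{enumerate}
\end{assumption}

The zeros in the first item are the condition of \cite{GVP} for zero steady-state error. They make steady cruising a solution for every loss pattern, and they give $T(1)=1$ and $T'(1)=-h$. The condition $b\neq0$ says that a constant acceleration is visible in $v_i$. The second item is strict string stability of the mean. The third rules out redundant channel components, and follows from the first when $n_v=1$. Both assumptions are in force throughout.

\subsection{Problem statement}

A vehicle is not affected by those behind it, so all platoon lengths can be studied in one infinite string. The worst error in a platoon with $N\le\infty$ followers is
\[
Z_N=\sup_{i\le N}\ \sup_{k\ge0}|\zeta_i(k)| .
\]
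A \emph{speed change} is a finitely supported acceleration $a$ with $\sum_ka(k)\neq0$.

\begin{definition}
The platoon is \emph{almost surely string stable} if $\Pb(Z_\infty<\infty)=1$ for every speed change. For $q\ge2$, it is \emph{$q$-th moment string stable} if $\sup_{i,k}\E|\zeta_i(k)|^q\le C\sup_k|a(k)|^q$ for all bounded $a$.
\end{definition}

The first property says that, for each speed change and each $\varepsilon>0$, some margin $\lambda$ satisfies $\Pb(Z_N>\lambda)\le\varepsilon$ for all $N$. The second, with $q=2$, bounds the mean and the variance uniformly along the string, and we call it mean square string stability. Our aim is to characterize the first property.

\section{Space-time representation}

Write $v(t)=v_i(k)$ and $\zeta(t)=\zeta_i(k)$ for $t=(i,k)$. Extend $\theta$ to an i.i.d.\ field on $\mathbb Z^2$ and put $\xi=\theta-p$. From \eqref{e:model},
\[
y_i=Ty_{i-1}+W(\xi_iv_i),\qquad v_i=M_by_{i-1}+L(\xi_iv_i).
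\]
Eliminating the positions gives
\begin{equation}\label{e:field}
v=f+\Gamma*(\xi v),\qquad \zeta=g+\Lambda*(\xi v).
\end{equation}
The means are $f(i,\cdot)=M_bT^{i-1}y_0$ and $g(i,\cdot)=M_aT^{i-1}y_0$ for $i\ge1$, and are zero for $i\le0$. The kernels $\Gamma(n,\cdot)$ and $\Lambda(n,\cdot)$ are the impulse responses of $L$ and $-HW$ for $n=0$, and of $M_bT^{n-1}W$ and $M_aT^{n-1}W$ for $n\ge1$. They vanish outside the cone $\mathcal C=\{(n,k):0\le n\le k,\ k\ge1\}$. In particular, $v(i,k)=0$ unless $1\le i\le k+1$.

\begin{lemma}\label{l:ker}
\leavevmode
\begin{enumerate}
\item[(i)] $\sum_{t\in\mathcal C}k(t)^{4/3}(|\Gamma(t)|^2+|\Lambda(t)|^2)<\infty$, and convolution with $\Gamma$ is bounded on $\ell^2(\mathbb Z^2)$.
\item[(ii)] $\sup_t(|f(t)|+|g(t)|)\le C\sup_k|a(k)|$. For $q\ge2$ and $i\ge1$,
\[
\sum_k\big(|f(i,k)|^q+|g(i,k)|^q\big)\le Ci^{(1-q)/2}\Big(\sum_k|a(k)|\Big)^q .
\]
\item[(iii)] For a speed change, $|f(i,k)|+|g(i,k)|\le Ci^{-1/2}$. If $i$ is large and $|k-hi|\le\sqrt i$, then $|f(i,k)|\ge ci^{-1/2}$.
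\item[(iv)] There is an integer $k_0$ such that, for all compatible matrices $X,Y$ with at most $n_v$ rows and columns,
\[
\max_{1\le k\le k_0}|Y\Gamma(1,k)X|\ge c|Y||X|,\qquad \max_{1\le k\le k_0}|\Lambda(1,k)X|\ge c|X| .
\]
\end{enumerate}
\end{lemma}
\begin{pf} See \ref{p:ker}. \end{pf}

The response at $t$ to a unit perturbation of the transmission at $s$ is the finite sum
\begin{equation}\label{e:R}
R(t,s)=\Gamma(t-s)+\sum_{m\ge1}\ \sum_{s_1,\dots,s_m}\Gamma(t-s_m)\xi(s_m)\Gamma(s_m-s_{m-1})\cdots\xi(s_1)\Gamma(s_1-s).
\end{equation}
It vanishes unless $t-s\in\mathcal C$, has mean $\Gamma(t-s)$, and satisfies $|R(t,s)|\le C^{k(t-s)}$. It depends only on the $\xi(u)$ with $i(s)\le i(u)\le i(t)$ and $k(s)<k(u)<k(t)$. Iterating \eqref{e:field} gives
\begin{equation}\label{e:back}
v(t)=f(t)+\sum_sR(t,s)\xi(s)f(s).
\end{equation}
The sums in \eqref{e:field} are martingales when the sites are taken in increasing order. The sum in \eqref{e:back} is a martingale in decreasing order.

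Let $\partial_sX$ be the value of $X$ at $\theta(s)=1$ minus its value at $\theta(s)=0$. Then
\[
\partial_sv(t)=R(t,s)v(s),\qquad \partial_sR(t,u)=R(t,s)R(s,u).
\]
For any seminorm $\mathcal N$, the triangle inequality yields
\begin{equation}\label{e:flip}
\Pb\big(\mathcal N(X)\ge\tfrac12\mathcal N(\partial_sX)\ \big|\ \theta(u),\,u\ne s\big)\ge p_*:=\min(p,1-p).
\end{equation}
We will use \eqref{e:flip} to rule out cancellations. Finally, define
\[
R_*=\sup_t|R(t,0)|,\qquad S=\sum_t|R(t,0)|^2,\qquad S^*=\sum_s|R(0,s)|^2 .
\]
Transposing \eqref{e:R} and reflecting the sites shows that $S^*$ has the law that $S$ would have for the kernel $\Gamma^\top$. The statements about $\Gamma$ in Lemma \ref{l:ker} also hold for $\Gamma^\top$.

\section{String stability conditions}

Second moments are governed by the following map on real symmetric matrices:
\begin{equation}\label{e:K}
\K(X)=\sigma^2\sum_t\Gamma(t)^\top X\Gamma(t)=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\Big(L^*XL+\frac{M_b^*XM_b}{1-|T|^2}\,W^*W\Big)d\omega .
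\end{equation}
We set $\varrho=\rho(\K)$. The first assertion below is the usual loop gain test for multiplicative noise (see, e.g., \cite{BF}).

\begin{lemma}\label{l:ms}
$\E S=\E S^*$ is finite if and only if $\varrho<1$. In that case $\sum_{k(t)>\ell}\E|R(t,0)|^2=o(\ell^{-4/3})$, and for a speed change $\E|v_i(k)|^2+\E|\zeta_i(k)|^2\le C/i$.
\end{lemma}
\begin{pf} See \ref{p:ms}. \end{pf}

To describe large amplifications, let $P_\ell(\lambda)=\Pb(\sup_{k(t)\le\ell}|R(t,0)|>\lambda)$ for $\ell\le\infty$.

\begin{lemma}\label{l:tail}
\leavevmode
\begin{enumerate}
\item[(i)] For every nonzero vector or $n_v\times n_v$ matrix $X$,
\[
\Pb\Big(\sup_{k(t)\le\ell+k_0}|R(t,0)X|>c\lambda|X|\Big)\ge cP_\ell(\lambda).
\]
\item[(ii)] The \emph{tail exponent}
\[
\kappa=\lim_{\lambda\to\infty}\frac{-\log\Pb(R_*>\lambda)}{\log\lambda}\in[0,\infty]
\]
exists, and is the same for $\Gamma$ and $\Gamma^\top$. If $\kappa<\infty$, then $P_\infty(\lambda)\le C\lambda^{-\kappa}$. For each $q>\kappa$, we have $P_{C\log\lambda}(\lambda)\ge c\lambda^{-q}$ for $\lambda\ge2$.
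\item[(iii)] If $\varrho>1$, then $\kappa<2$.
\end{enumerate}
\end{lemma}
\begin{pf} See \ref{p:tail}. \end{pf}

The next lemma is the key estimate. It says that, when $\varrho<1$, the energy of a response is controlled by its highest peak, with a constant that does not depend on the size of the region.

\begin{lemma}\label{l:energy}
Suppose $\varrho<1$. Let $D$ be a finite set of sites, let $F_0$ be a deterministic square summable field of matrices with $n_v$ rows, and let $F$ solve $F=F_0+\Gamma*(\one_D\,\xi F)$. For every moderate $\Phi$,
\[
\E\Phi(\|F\|^2)\le C\Phi(\|F_0\|^2)+C\,\E\Phi\Big(\max_{t\in D}|F(t)|^2\Big),
\]
where $C$ depends only on the platoon and on the constant $K$ of $\Phi$.
\end{lemma}
\begin{pf} See \ref{p:energy}. \end{pf}

\begin{lemma}\label{l:sharp}
Suppose $\varrho<1$. Then $\kappa>2$. For $q\ge2$, each of $\E S^{q/2}$ and $\E(S^*)^{q/2}$ is finite if and only if $q<\kappa$. If $\kappa<\infty$, then for $\mu\ge1$ and $1\le r<\kappa/2<r'$,
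\begin{equation}\label{e:sharp}
P_\infty(\mu)\ge c\mu^{-\kappa},\qquad \E\Phi_{r,r'}(S^*/\mu^2)\le C\mu^{-\kappa}.
\end{equation}
\end{lemma}
\begin{pf} See \ref{p:sharp}. \end{pf}

The last lemma passes from channel signals to tracking errors. Let $\mathcal F_k$ be generated by the losses at times before $k$.

\begin{lemma}\label{l:obs}
For every site $t$,
\[
\Pb\Big(\max_{1\le k\le k_0}|\zeta(t+(1,k))|\ge c|v(t)|\ \Big|\ \mathcal F_{k(t)}\Big)\ge c .
\]
If $\gamma\ge0$ and $\sup_{i,k}i^{-\gamma}|v_i(k)|=\infty$ almost surely, then $\sup_{i,k}i^{-\gamma}|\zeta_i(k)|=\infty$ almost surely.
\end{lemma}
\begin{pf} See \ref{p:obs}. \end{pf}

\subsection{Moment string stability}

\begin{theorem}\label{t:mom}
Under Assumptions \ref{a:chan} and \ref{a:des}, and for $q\ge2$, the platoon is $q$-th moment string stable if and only if $\varrho<1$ and $q<\kappa$. In particular, it is mean square string stable if and only if $\varrho<1$.
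\end{theorem}

\begin{pf}
By Lemmas \ref{l:ms} and \ref{l:sharp}, the stated condition is equivalent to $\E(S^*)^{q/2}<\infty$.

\emph{Sufficiency}: Apply \eqref{e:bdg} to \eqref{e:back}, and then H\"older's inequality, to obtain
\[
\E|v(t)|^q\le C|f(t)|^q+C\sum_s\E\Big[|R(t,s)|^2\Big(\sum_u|R(t,u)|^2\Big)^{q/2-1}\Big]|f(s)|^q .
\]
The expectations on the right depend only on $t-s$, and their sum is $\E(S^*)^{q/2}$. In the same way, \eqref{e:field} gives
\[
\E|\zeta(t)|^q\le C|g(t)|^q+C\sum_s|\Lambda(t-s)|^2\,\E|v(s)|^q .
\]
Hence there is a summable $w\ge0$, supported in $\mathcal C\cup\{0\}$, such that
\begin{equation}\label{e:upper}
\E|\zeta(t)|^q\le\sum_sw(t-s)\big(|f(s)|^q+|g(s)|^q\big).
\end{equation}
Lemma \ref{l:ker}(ii) gives the required bound.

\emph{Necessity}: Take $a(k)=1$ for $k\ge0$. Then $f(i,k)\to b$ as $k\to\infty$, for each $i\ge1$. By Lemma \ref{l:obs}, $\sup_t\E|v(t)|^q<\infty$. Since $|\xi|\ge p_*$, the lower bound in \eqref{e:bdg} applied to \eqref{e:back} shows that $\E(\sum_s|R(t,s)f(s)|^2)^{q/2}$ is bounded in $t$. Translate $t=(i,k)$ to the origin, and let first $k$ and then $i$ tend to infinity. Fatou's lemma gives
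\begin{equation}\label{e:b}
\E\Big(\sum_s|R(0,s)b|^2\Big)^{q/2}<\infty .
\end{equation}
Let $\mathcal H_s$ be generated by the losses at times after $k(s)$, and put $X_{s,k}=R(0,s-(1,k))b$. Then
\[
\E[\xi(s)X_{s,k}\mid\mathcal H_s]=\sigma^2\E[\partial_sX_{s,k}\mid\mathcal H_s]=\sigma^2R(0,s)\Gamma(1,k)b .
\]
By Lemma \ref{l:ker}(iv) and the Cauchy--Schwarz inequality, $|R(0,s)|^2\le C\sum_{k=1}^{k_0}\E[|X_{s,k}|^2\mid\mathcal H_s]$. Sum over $s\in-\mathcal C$ in decreasing order. Then \eqref{e:conv} and \eqref{e:b} give $\E(S^*)^{q/2}<\infty$. \qed
\end{pf}

\subsection{Almost sure string stability}

We can now state the main result.

\begin{theorem}\label{t:main}
Consider the platoon \eqref{e:model} under Assumptions \ref{a:chan} and \ref{a:des}, and let the leader perform any speed change.
\begin{enumerate}
\item If $\varrho<1$ and $\kappa>3$, then almost surely $Z_\infty<\infty$ and $\sup_k|\zeta_i(k)|\to0$ as $i\to\infty$. Moreover, $\E Z_\infty^q\le C(\sum_k|a(k)|)^q$ for $3<q<\kappa$. If also $\kappa<\infty$, then $\Pb(Z_\infty>\lambda)=\lambda^{-\kappa+o(1)}$ as $\lambda\to\infty$.
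\item If $\varrho<1$ and $\kappa\le3$, put $\gamma=(3-\kappa)/(2\kappa)$. Then, almost surely,
\[
\limsup_{N\to\infty}N^{-\gamma}Z_N=\infty\qquad\text{and}\qquad \lim_{N\to\infty}N^{-\gamma-\varepsilon}Z_N=0\quad\text{for all }\varepsilon>0 .
\]
\item If $\varrho>1$, then $Z_\infty=\infty$ almost surely.
\end{enumerate}
Consequently, a platoon with $\varrho\ne1$ is almost surely string stable if and only if it is third moment string stable.
\end{theorem}

\begin{pf}
The last assertion follows from the three items and Theorem \ref{t:mom}.

\emph{Sufficiency and upper bounds}: Let $\varrho<1$ and $2\le q<\kappa$. Summing \eqref{e:upper} and using Lemma \ref{l:ker}(ii), we get
\begin{equation}\label{e:sum}
\E Z_N^q\le\sum_{i\le N}\sum_k\E|\zeta_i(k)|^q\le C\Big(\sum_k|a(k)|\Big)^q\sum_{i\le N}i^{(1-q)/2}.
\end{equation}
If $\kappa>3$, choose $3<q<\kappa$. The series then converges, which proves item 1 except for the lower bound on the tail. For that bound, let $s$ be the first site with $f(s)\ne0$, so that $v(s)=f(s)$. Lemma \ref{l:tail}(i), \eqref{e:flip} and \eqref{e:sharp} give $\Pb(\sup|v|>\lambda)\ge c\lambda^{-\kappa}$ for $\lambda\ge1$. Lemma \ref{l:obs}, applied at the first site where $|v|>\lambda$, transfers this to $\zeta$.

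If $\kappa\le3$, then \eqref{e:sum} gives $\E Z_N^q\le CN^{(3-q)/2}$. Use Markov's inequality and the Borel--Cantelli lemma along $N=2^m$, and let $q\uparrow\kappa$. As $Z_N$ is nondecreasing, this proves the upper bound in item 2.

\emph{Necessity when $\varrho<1$}: Let $2<\kappa\le3$ and fix $\beta\ge1$. For large $n=2^m$, put
\[
\ell=\lceil n^{3/8}\rceil,\qquad \mu=\beta n^{3/(2\kappa)}\ge\sqrt n .
\]
The strip $\{(i,k):n\le i<2n,\ |k-hi|\le\sqrt n\}$ contains at least $cn^{3/4}$ disjoint squares $D=s_0+[0,2\ell)^2$. For each of them let $Q=s_0+[0,\ell)^2$ and
\[
Y_D=\#\Big\{s\in Q:\ \max_{t\in D}|R(t,s)|>\mu\Big\}.
\]
This count depends only on the losses in $D$. The counts are therefore independent over all squares and all $m$.

We first show that the counted sites do not form large clusters. Apply Lemma \ref{l:energy} to the block row $F_0=[\Gamma(\cdot-s)]_{s\in Q}$. For $t\in D$ we have $F(t)=[R(t,s)]_{s\in Q}$. Thus $\|F\|^2\ge\mu^2Y_D$, and each $|F(t)|^2$ with $t\in D$ is bounded by a translate of $S^*$. Fix $1<r<\kappa/2$. Since $Y_D$ is an integer, \eqref{e:sharp} gives
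\begin{equation}\label{e:cluster}
\E Y_D^r\le C\,\E\Phi_{r,3}(\|F\|^2/\mu^2)\le C(\ell^2/\mu^2)^3+C\ell^2\mu^{-\kappa}\le Cn^{-3/4}.
\end{equation}

Next we show that amplification takes place within a square often enough. For each fixed $C\ge1$, Lemma \ref{l:ms} and Chebyshev's inequality give
\[
P_\infty(C\mu)-P_{\ell-k_0}(C\mu)=o(\mu^{-2}\ell^{-4/3})=o(n^{-3/2}).
\]
On the other hand, $P_\infty(C\mu)\ge c_\beta n^{-3/2}$ by \eqref{e:sharp}, where constants with a subscript $\beta$ may depend on $\beta$. By Lemma \ref{l:tail}(i), for large $n$ and every vector $X\ne0$,
\begin{equation}\label{e:local}
\Pb\Big(\max_{k(t)\le\ell}|R(t,0)X|>\mu|X|\Big)\ge c_\beta n^{-3/2}.
\end{equation}
For $s$ in the strip, Lemmas \ref{l:ker}(iii) and \ref{l:ms} give $\E|v(s)|\ge|f(s)|\ge cn^{-1/2}$ and $\E|v(s)|^2\le C/n$. By the Paley--Zygmund inequality,
\[
\Pb\big(|v(s)|\ge2c_1n^{-1/2}\big)\ge c_1,
\]
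with $c_1>0$ independent of $\beta$. Define
\[
A_D=\Big\{Y_D\ge1,\ \max_{t\in D}|v(t)|\ge c_1\beta n^\gamma\Big\}.
\]
For $s\in Q$, the three objects $v(s)$, $\theta(s)$ and $R(\cdot,s)$ are independent. Apply \eqref{e:local} with $X=v(s)$, and then \eqref{e:flip}. Since $\mu n^{-1/2}=\beta n^\gamma$, with probability at least $c_\beta n^{-3/2}$ the site $s$ is counted in $Y_D$ and $A_D$ occurs. Summing over $s\in Q$ and using H\"older's inequality,
\[
c_\beta n^{-3/4}\le\E[Y_D\one_{A_D}]\le(\E Y_D^r)^{1/r}\,\Pb(A_D)^{1-1/r}.
\]
Together with \eqref{e:cluster}, this gives $\Pb(A_D)\ge c_\beta n^{-3/4}$ and $\Pb(Y_D\ge1)\le C_\beta\Pb(A_D)$.

Each $m$ therefore contributes at least $c_\beta$ to $\sum_D\Pb(A_D)$, so this sum diverges. For distinct squares,
\[
\Pb(A_D\cap A_{D'})\le\Pb(Y_D\ge1)\Pb(Y_{D'}\ge1)\le C_\beta\Pb(A_D)\Pb(A_{D'}).
\]
By the Kochen--Stone lemma, the variable $\Xi=\limsup_ii^{-\gamma}\sup_k|v_i(k)|$ is at least $2^{-\gamma}c_1\beta$ with positive probability. Changing one $\theta(s)$ changes $v$ by $\pm R(\cdot,s)v(s)$, which is almost surely square summable. Thus $\Xi$ is almost surely unaffected by finitely many changes, and it is almost surely constant by Kolmogorov's zero-one law. As $\beta$ is arbitrary, $\Xi=\infty$. Since each $Z_N$ with $N<\infty$ is finite by \eqref{e:sum}, Lemma \ref{l:obs} completes item 2.

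\emph{Necessity when $\varrho>1$}: Moment bounds are no longer available, so we use a bound that holds for every loss pattern. Let $\Delta_n=\{1\le i\le n+1,\ 0\le k\le n\}$. We have $f=v-\Gamma*(\xi v)$, and convolution with $\Gamma$ is causal and bounded. Hence, by Lemma \ref{l:ker}(iii),
\begin{equation}\label{e:sure}
\sum_{s\in\Delta_n}|v(s)|^2\ge c\sum_{s\in\Delta_n}|f(s)|^2\ge c\sqrt n
\end{equation}
for large $n$. Fix $\lambda\ge1$. Since $\kappa<2$, Lemma \ref{l:tail} provides an integer $\ell=O(\log n)$ such that
\[
\Pb\Big(\max_{k(t)<\ell}|R(t,0)X|>2\lambda\Big)\ge c_\lambda|X|^2\qquad\text{whenever }1/n\le|X|\le\lambda .
\]
Put $\eta(s)=p_*c_\lambda|v(s)|^2\one\{1/n\le|v(s)|\le\lambda\}$.

Fix a coset $\mathcal L$ of $\ell\mathbb Z^2$, and tile the plane by the squares $s+[0,\ell)^2$, $s\in\mathcal L$, ordered as their corners. The field $v$ on a tile is determined by the losses in that tile and the preceding ones. Its value at the corner is determined by the preceding ones alone. Given the preceding tiles, \eqref{e:flip} shows that $|v|$ exceeds $\lambda$ somewhere on the tile of $s$ with probability at least $\eta(s)$. Since $(1-\eta)e^\eta\le1$, successive conditioning gives
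\[
\E\Big[\one\{\sup|v|\le\lambda\}\exp\Big(\sum_{s\in\mathcal L\cap\Delta_n}\eta(s)\Big)\Big]\le1 .
\]
The sites with $|v(s)|<1/n$ contribute at most $4$ to \eqref{e:sure}. So, on the event $\{\sup|v|\le\lambda\}$, the sum in the exponent is at least $c_\lambda'\sqrt n/\ell^2$ for one of the $\ell^2$ cosets. Therefore
\[
\Pb(\sup|v|\le\lambda)\le\ell^2\exp(-c'_\lambda\sqrt n/\ell^2)\longrightarrow0 .
\]
Thus $\sup|v|=\infty$ almost surely, and Lemma \ref{l:obs} with $\gamma=0$ proves item 3. \qed
\end{pf}

In item 2, the mean square error of the $N$-th vehicle is $O(1/N)$ uniformly in time, by Lemma \ref{l:ms}. The mean and variance thus suggest that the disturbance is dying out, while with probability one it exceeds every margin somewhere along the string.

The exponent $\kappa$ is defined through the whole string. The following tests are easier to apply.

\begin{corollary}\label{c:tests}
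Let Assumptions \ref{a:chan} and \ref{a:des} hold.
\begin{enumerate}
\item If $n_v=1$ and
\begin{equation}\label{e:test}
\big[\sigma^2(1-2\sigma^2)\big]^{2/3}\,\frac1\pi\int_{-\pi}^{\pi}\Big(|L|^2+\frac{|M_bW|^2}{1-|T|^2}\Big)d\omega<1,
\end{equation}
then the platoon is almost surely string stable.
\item If $\varrho\ne1$ and the platoon is almost surely string stable, then $\varrho<1$ and the loop of a single vehicle satisfies
\[
\sum_{k\ge1}\E\big|C_v(A+\theta_1(k)BC_v)\cdots(A+\theta_1(1)BC_v)B\big|^3<\infty .
\]
\end{enumerate}
\end{corollary}

\begin{pf}
Write $\|X\|_3=(\E|X|^3)^{1/3}$. The left side of \eqref{e:test} equals $2\|\xi\|_3^2\|\Gamma\|^2$. For real variables with $\E[Y\mid X]=0$, one has $\|X+Y\|_3^2\le\|X\|_3^2+2\|Y\|_3^2$ \cite{Rio}. Applying this repeatedly to $R(t,0)=\Gamma(t)+\sum_s\Gamma(t-s)\xi(s)R(s,0)$ gives
\[
\|R(t,0)\|_3^2\le\Gamma(t)^2+2\|\xi\|_3^2\sum_s\Gamma(t-s)^2\|R(s,0)\|_3^2 .
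\]
Sum over $k(t)\le\ell$ and let $\ell\to\infty$. We get $\sum_t\|R(t,0)\|_3^2<\infty$, so $\E S^{3/2}<\infty$ by Minkowski's inequality. Lemmas \ref{l:ms} and \ref{l:sharp} give $\varrho<1$ and $\kappa>3$.

For the second item, Theorem \ref{t:main} gives $\varrho<1$ and $\kappa>3$. The displayed series equals $\sum_{k\ge2}\E|R((0,k),0)|^3\le\E S^{3/2}<\infty$. \qed
\end{pf}

\section{Example}

\subsection{A mean square string stable platoon with unbounded errors}

Take the plant $1/(z-1)$, the headway $h=4$ and the controller
\[
K(z)=\frac{z(2z-1)}{p\,(z-1)(5z-4)} .
\]
When a packet is lost, the controller input is set to zero. This is one of the strategies considered in \cite{GVP}, and it gives $v_i=\zeta_i$. In a minimal realization, $\alpha$ has eigenvalues $0,0,4/5$, and
\[
T=\frac{2z-1}{z(5z-4)},\qquad M_a=M_b=(1-z^{-1})^2,\qquad W=\frac Tp,\qquad L=-\frac{2z-1}{pz^2}.
\]
With $\nu=2-2\cos\omega$ we have $|T|^2=(1+2\nu)/(1+20\nu)$, so Assumption \ref{a:des} holds. The averages of $\nu$ and $\nu^2$ over $[-\pi,\pi]$ are $2$ and $6$. Hence
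\[
\|\Gamma\|^2=\frac1{p^2}\Big(5+\frac{2+12}{18}\Big)=\frac{52}{9p^2},\qquad \varrho=\frac{52(1-p)}{9p}.
\]
The platoon is mean square string stable exactly when $p>52/61$. By \eqref{e:test}, it is almost surely string stable for $0.98\le p<1$.

Now let $p=6/7$, so that $\varrho=26/27<1$. We show that $\kappa<3$. The response $e(k)=R((0,k),0)$ of a single loop obeys
\[
e^+=e+d-\tfrac73\theta e,\qquad d^+=d-\tfrac76\theta e,\qquad (e(1),d(1))=-(\tfrac73,\tfrac76).
\]
Observe it at the instants when a packet arrives. At the first of these, $r=d/e\in[0,7/8]$. One arrival followed by $m$ losses leads to
\[
e'=-\big(\tfrac43-r+m(\tfrac76-r)\big)e,\qquad d'=-(\tfrac76-r)e,
\]
and again $d'/e'\in[0,7/8]$. The quantity $\chi=|6e-5d|\le6|e|$ is multiplied by
\[
\frac{13/6-r+m(7-6r)}{6-5r}.
\]
The derivative of this factor in $r$ has the sign of $29/6-m$. For $m\le4$ the factor is therefore at least $(13+42m)/36$. Successive values of $m$ are independent, with law $\frac67\,7^{-m}$, and
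\[
\frac67\sum_{m=0}^47^{-m}\Big(\frac{13+42m}{36}\Big)^3>1.008 .
\]
The sum still exceeds one when the exponent $3$ is replaced by some $q<3$. Then $\E\chi^q$ grows geometrically from arrival to arrival. Hence $\E R_*^q=\infty$ and $\kappa\le q<3$. By Theorem \ref{t:main}, any speed change produces errors that are almost surely unbounded along the string, with a positive upper growth exponent.

\subsection{String stability discussion}

Within our class and for $\varrho\ne1$, the requirement proposed in \cite{GVP} is indeed necessary for bounded sample paths. The example shows that it is not sufficient. The failure cannot be seen in the mean and variance, which decay along the string. It arises because the number of transmissions that the disturbance meets grows faster than the probability of a harmful loss pattern decays.

\section{Conclusions and future work}

We studied homogeneous linear platoons with independent Bernoulli channels, under Assumption \ref{a:des}. For $\varrho\ne1$, a margin that holds with arbitrarily high probability for every platoon length exists exactly when the third moment is string stable. For mean square string stable platoons, the exponent $\kappa$ gives the tail of the worst error when $3<\kappa<\infty$, and its growth with the platoon length when $\kappa\le3$.

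On the boundary $\varrho=1$, third moment string stability fails by Theorem \ref{t:mom}, but we have not determined the behavior of the sample paths. Heterogeneous platoons and spatially correlated channels also remain open. Correlation changes the number of independent opportunities for amplification, so it may change the critical moment.

\begin{thebibliography}{99}
\bibitem{Acc} F. Acciani, P. Frasca, G. Heijenk, A. Stoorvogel. Stochastic string stability of vehicle platoons via cooperative adaptive cruise control with lossy communication. arXiv:1905.04779.
\bibitem{Agu} F. Aguilera, V. Jaque, A. A. Peters, A. I. Maass. Expected string stability of human-led vehicle platoons under stochastic communication delays. arXiv:2606.06406.
\bibitem{BF} B. Bamieh, M. Filo. An input-output approach to structured stochastic uncertainty. \emph{IEEE Trans. Automat. Control} 65, 2020.
\bibitem{BDG} D. L. Burkholder, B. J. Davis, R. F. Gundy. Integral inequalities for convex functions of operators on martingales. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, 1972.
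\bibitem{GVP} M. A. Gordon, F. J. Vargas, A. A. Peters. Mean square stability conditions for platoons with lossy inter-vehicle communication channels. arXiv:2205.14582.
\bibitem{Junk} S. Junk. Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase. arXiv:2202.02907.
\bibitem{JL} S. Junk, H. Lacoin. The tail distribution of the partition function for directed polymers in the weak disorder phase. arXiv:2405.04335.
\bibitem{KS} O. Kallenberg, R. Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields} 88, 1991.
\bibitem{Kes} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.
\bibitem{KSt} S. Kochen, C. Stone. A note on the Borel--Cantelli lemma. \emph{Illinois J. Math.} 8, 1964.
\bibitem{Maass} A. I. Maass, F. J. Vargas, A. A. Peters, J. I. Yuz. Stochastic $\mathcal L_p$ string stability analysis in predecessor-following platoons under packet losses. arXiv:2403.11043.
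\bibitem{Qin} W. B. Qin, M. M. Gomez, G. Orosz. Stability and frequency response under stochastic communication delays with applications to connected cruise control design. \emph{IEEE Trans. Intell. Transp. Syst.} 18, 2017.
\bibitem{Rez} H. Rezaee, K. Zhang, T. Parisini, M. M. Polycarpou. Cooperative adaptive cruise control in the presence of communication and radar stochastic data loss. \emph{IEEE Trans. Intell. Transp. Syst.}, 2024.
\bibitem{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 2009.
\bibitem{SH} D. Swaroop, J. K. Hedrick. String stability of interconnected systems. \emph{IEEE Trans. Automat. Control} 41, 1996.
\bibitem{Tho} V. Thom\'ee. Stability of difference schemes in the maximum-norm. \emph{J. Differential Equations} 1, 1965.
\bibitem{Var} F. J. Vargas, M. A. Gordon, A. A. Peters, A. I. Maass. On stochastic string stability with applications to platooning over additive noise channels. arXiv:2403.05718.
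\bibitem{Zhao} C. Zhao, L. Cai, P. Cheng. Stability analysis of vehicle platooning with limited communication range and random packet losses. \emph{IEEE Internet Things J.}, doi:10.1109/JIOT.2020.3004573.
\end{thebibliography}

\appendix
\section{Proofs of the lemmas}

\subsection{Proof of Lemma \ref{l:ker}}\label{p:ker}

The estimates are of a classical type for convolution powers \cite{Tho}. Put $\tau(\omega)=e^{\jj h\omega}T(e^{\jj\omega})$. Since $T(1)=1$, $T'(1)=-h$ and $\tau(-\omega)=\overline{\tau(\omega)}$, we have $\tau(\omega)=1-\varsigma\omega^2/2+O(\omega^3)$ with $\varsigma$ real. Assumption \ref{a:des}.2 gives $\varsigma>0$.

Let $U$ be stable, proper and rational, with at least $r\in\{0,2\}$ zeros at $z=1$. Let $u_n$ be the impulse response of $UT^n$, $n\ge1$. On $[-\pi,\pi]$,
\[
|U\tau^n|\le C|\omega|^re^{-cn\omega^2},\qquad \Big|\frac d{d\omega}(U\tau^n)\Big|\le C\big(|\omega|^{r/2}+n|\omega|^{r+1}\big)e^{-cn\omega^2}.
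\]
The left sides are the moduli of the Fourier transforms of $u_n(k)$ and $(k-hn)u_n(k)$. By Parseval's identity,
\begin{equation}\label{e:pars}
\sum_k|u_n(k)|^2\le Cn^{-r-1/2},\qquad \sum_k(k-hn)^2|u_n(k)|^2\le Cn^{-r+1/2}.
\end{equation}

(i) Take $r=2$ and use $k^{4/3}\le C(n^{4/3}+(k-hn)^2)$. This gives $\sum_kk^{4/3}|u_n(k)|^2\le Cn^{-7/6}$, which is summable in $n$. The symbol of $\Gamma$ is bounded by $|L|+|M_b||W|/(1-|T|)\le C$.

(ii) Take $r=0$, and let $U$ be $M_a$ or $M_b$ divided by $(1-z^{-1})^2$. Fourier inversion gives $|u_n(k)|\le Cn^{-1/2}$. The Cauchy--Schwarz inequality with weight $1+(k-hn)^2/n$, together with \eqref{e:pars}, gives $\sum_k|u_n(k)|\le C$. Thus $\sum_k|u_n(k)|^q\le Cn^{(1-q)/2}$. Young's inequality proves (ii) and the upper bound in (iii). The case $i=1$ follows from stability of $U$.

(iii) Let $\hat a$ be the $z$-transform of $a$ and take $U=\hat aM_b/(1-z^{-1})^2$, so that $U(1)=b\sum_ka(k)\ne0$. Substitute $\omega=x/\sqrt n$ in the inversion formula. By dominated convergence,
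\[
\sup_k\Big|\sqrt n\,u_n(k)-\frac{U(1)}{\sqrt{2\pi\varsigma}}\,e^{-(k-hn)^2/(2\varsigma n)}\Big|\longrightarrow0 .
\]
Since $f(i,\cdot)=u_{i-1}$, the lower bound follows.

(iv) For real unit vectors $x,y$, the functions $(y^\top M_b)(Wx)$ and $M_aWx$ are nonzero, by Assumption \ref{a:des}.3 and $M_a(\infty)=1$. They are strictly proper, and their degrees are bounded by some $k_0$. So one of the first $k_0$ Markov parameters of each is nonzero. Compactness of the unit sphere gives the claim for vectors. For matrices, use the largest row of $Y$ and the largest column of $X$. \qed

\subsection{Proof of Lemma \ref{l:ms}}\label{p:ms}

Distinct terms of \eqref{e:R} are orthogonal, so
\begin{equation}\label{e:orth}
\E|R(t,0)|^2=\sum_{m\ge1}\sigma^{2m-2}\sum_{u_1+\dots+u_m=t}|\Gamma(u_m)\cdots\Gamma(u_1)|^2 .
\end{equation}
Hence $\sigma^2\E S=\sum_{m\ge1}\operatorname{tr}\K^m(I)$. Translation invariance gives $\E S^*=\E S$. Since $\K$ preserves the semidefinite order, $\operatorname{tr}\K^m(I)\ge\varrho^m$. This proves the first assertion.

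Let $\varrho<1$ and $X=\sum_{m\ge0}\K^m(I)$, so that $\K(X)=X-I$. After the change of coordinates $v\mapsto X^{1/2}v$, which affects only constants, we have
\begin{equation}\label{e:contr}
\sigma^2\sum_u|\Gamma(u)Y|^2\le\varrho_1|Y|^2\qquad\text{for all }Y,\text{ with }\varrho_1<1 .
\end{equation}
In \eqref{e:orth}, use $k(t)^{4/3}\le m^{1/3}\sum_jk(u_j)^{4/3}$. By \eqref{e:contr} and Lemma \ref{l:ker}(i),
\[
\sum_{t\in\mathcal C}k(t)^{4/3}\E|R(t,0)|^2\le C\sum_mm^{4/3}\varrho_1^{m-1}<\infty,
\]
which gives the tail estimate.

Finally, \eqref{e:back} gives $\E|v(t)|^2\le|f(t)|^2+\sum_s\E|R(t,s)|^2|f(s)|^2$. Let $i=i(t)$. The terms with $i(s)\ge i/2$ contribute at most $C/i$, by Lemma \ref{l:ker}(iii). The others have $k(t-s)>i/2$ and contribute $O(i^{-4/3})$. The same splitting in the second equation of \eqref{e:field} bounds $\E|\zeta(t)|^2$. \qed

\subsection{Proof of Lemma \ref{l:tail}}\label{p:tail}

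(i) It suffices to treat finite $\ell$. By Lemma \ref{l:ker}(iv), a union bound and translation invariance, there is a deterministic $s=(1,k)$, $1\le k\le k_0$, such that
\[
\Pb\Big(\max_{k(t-s)\le\ell}|R(t,s)\Gamma(s)X|>c\lambda|X|\Big)\ge P_\ell(\lambda)/k_0 .
\]
The matrix $R(s,0)$ is independent of $R(\cdot,s)$, has mean $\Gamma(s)$, and depends on at most $2k_0$ transmissions. Condition on $R(\cdot,s)$. By convexity, for at least one configuration of those transmissions, replacing $\Gamma(s)$ by $R(s,0)$ does not decrease the maximum. That configuration has probability at least $p_*^{2k_0}$. Since $R(t,s)R(s,0)X=\partial_s(R(t,0)X)$, \eqref{e:flip} finishes the proof.

(ii) Let $s$ be the first site at which $|R(s,0)|>\lambda$. The event that this is a given site, and the value $R(s,0)$, depend only on times before $k(s)$. Apply (i) to $R(\cdot,s)$ with $X=R(s,0)$, and then \eqref{e:flip} at $s$. For some $c_2\in(0,1)$ we obtain
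\[
P_{\ell+m+k_0}(c_2\lambda\mu)\ge c_2P_\ell(\lambda)P_m(\mu).
\]
Thus $\phi_\ell(\lambda)=c_2P_\ell(\lambda/c_2)$ satisfies $\phi_{\ell+m+k_0}(\lambda\mu)\ge\phi_\ell(\lambda)\phi_m(\mu)$. In particular, $\phi_\infty$ is nonincreasing and supermultiplicative. By Fekete's lemma, $\kappa$ exists and
\[
\kappa=\inf_{\lambda>1}\frac{-\log\phi_\infty(\lambda)}{\log\lambda}.
\]
This gives the upper bound. If $q>\kappa$, choose $\lambda_0>1$ and a finite $\ell_0$ with $\phi_{\ell_0}(\lambda_0)\ge\lambda_0^{-q}$. Then $\phi_{j(\ell_0+k_0)}(\lambda_0^j)\ge\lambda_0^{-jq}$ for all $j\ge1$. Taking $j=\lceil\log\lambda/\log\lambda_0\rceil$ gives the lower bound.

The cone has $O(\log^2\lambda)$ sites up to time $C\log\lambda$. The lower bound, used with an exponent between $\kappa$ and $q$, therefore shows that $\sup_t\E|R(t,0)|^q=\infty$ for $q>\kappa$. This supremum is finite for $0<q<\kappa$. It does not change when $\Gamma$ is transposed, because $R(t,0)$ and $R(0,-t)$ have the same law. Hence neither does $\kappa$.

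(iii) Restrict the sum in \eqref{e:K} to $k(t)\le\ell$, with $\ell$ so large that the resulting map has spectral radius $\varrho_2>1$. By \eqref{e:orth}, $\sigma^2\sum_{k(t)\le m\ell}\E|R(t,0)|^2\ge\varrho_2^m$. Using $|R(t,0)|\le C^{k(t)}$, we get
\[
\E R_*^{2-\varepsilon}\ge\frac{\varrho_2^m\,C^{-\varepsilon m\ell}}{(m\ell+1)^2}.
\]
For small $\varepsilon>0$ the right side is unbounded in $m$. Thus $\kappa\le2-\varepsilon$. \qed

\subsection{Proof of Lemma \ref{l:energy}}\label{p:energy}

Use coordinates in which \eqref{e:contr} holds. List $D$ as $t_1<\dots<t_n$, and let $\mathcal G_j$ be generated by $\xi(t_1),\dots,\xi(t_j)$. Define
\begin{equation}\label{e:Fj}
F_j=F_{j-1}+d_j,\qquad d_j=\Gamma(\cdot-t_j)\,\xi(t_j)F_{j-1}(t_j).
\end{equation}
By causality, $F_{j-1}(t_j)=F(t_j)$ and $F_n=F$. Thus $F_j=\E[F\mid\mathcal G_j]$ is an $\ell^2$-valued martingale. By \eqref{e:contr}, $\E[\|d_j\|^2\mid\mathcal G_{j-1}]\le\varrho_1|F(t_j)|^2$. Expanding $\|F_n\|^2$ gives
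\begin{equation}\label{e:bal}
(1-\varrho_1)\|F\|^2\le\|F_0\|^2+\sum_je_j,\qquad e_j=2\langle F_{j-1},d_j\rangle+\|d_j\|^2-\E[\|d_j\|^2\mid\mathcal G_{j-1}].
\end{equation}
The $e_j$ are real martingale differences. Put
\[
V(s)=\sum_t\Gamma(t-s)^\top F(t),\qquad \eta_j=\E[V(t_j)\mid\mathcal G_{j-1}].
\]
Then $\langle F_{j-1},d_j\rangle=\xi(t_j)\langle\eta_j,F(t_j)\rangle$, so $|e_j|\le C|F(t_j)|(|\eta_j|+|F(t_j)|)$. With $F_*=\max_D|F|$ and $0<\varepsilon<1$,
\[
\Big(\sum_je_j^2\Big)^{1/2}\le CF_*\Big(\|F\|^2+\sum_j|\eta_j|^2\Big)^{1/2}\le\varepsilon\Big(\|F\|^2+\sum_j|\eta_j|^2\Big)+\frac C\varepsilon F_*^2 .
\]
By Lemma \ref{l:ker}(i), $\|V\|\le C\|F\|$. Jensen's inequality and \eqref{e:conv} then give $\E\Phi(\sum_j|\eta_j|^2)\le C\,\E\Phi(\|F\|^2)$. Apply $\Phi$ to \eqref{e:bal}, and use \eqref{e:bdg} and $\Phi(\varepsilon x)\le\varepsilon\Phi(x)$. We obtain
\[
\E\Phi(\|F\|^2)\le C\Phi(\|F_0\|^2)+C\varepsilon\,\E\Phi(\|F\|^2)+C_\varepsilon\E\Phi(F_*^2).
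\]
All terms are finite because $D$ is finite. Choosing $\varepsilon$ with $C\varepsilon\le1/2$ completes the proof. \qed

\subsection{Proof of Lemma \ref{l:sharp}}\label{p:sharp}

Put $Y=(1+R_*^2)^{1/2}$. In Lemma \ref{l:energy}, take $F_0=\Gamma$ and $D=\mathcal C\cap\{k\le\ell\}$, so that $F=R(\cdot,0)$ on $D$. Letting $\ell\to\infty$ gives
\begin{equation}\label{e:SY}
\E\Phi(S/\mu^2)\le C\,\E\Phi(Y^2/\mu^2),
\end{equation}
uniformly in $\mu>0$. Hence $\E S^{q/2}<\infty$ for $2\le q<\kappa$. Also $\kappa\ge2$, because $\E R_*^2\le\E S<\infty$.

Suppose $\kappa<\infty$. Let $\psi(\mu)$ be the supremum of $\Pb(\max_j\|F_j\|>\mu)$ over all martingales \eqref{e:Fj} with $n_v$ columns, finite $D$ and $\|F_0\|\le1$. One step multiplies the norm by at most $C_0=1+\|\Gamma\|$. Restarting \eqref{e:Fj} when the norm first exceeds $\lambda\ge1$ gives
\[
\psi(C_0\lambda\mu)\le\psi(\lambda)\psi(\mu),\qquad\mu\ge1 .
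\]
The choice $F_0=\Gamma/\|\Gamma\|$ shows that $P_\infty(\|\Gamma\|\lambda)\le\psi(\lambda)$. Thus $P_\infty(\|\Gamma\|(C_0\mu)^m)\le\psi(\mu)^m$. Taking logarithms and letting $m\to\infty$, we find
\begin{equation}\label{e:psi}
\psi(\mu)\ge(C_0\mu)^{-\kappa}.
\end{equation}

To bound $\psi$ from above, let $R_D$ be the conditional expectation of $R$ given the losses in $D$. As in \eqref{e:back},
\[
F=F_0+\sum_{s\in D}R_D(\cdot,s)\xi(s)F_0(s),
\]
which is an $\ell^2$-valued martingale in decreasing order of the sites. Take $\Phi=\Phi_{1,\kappa}$. Apply Doob's inequality to $\Phi(\|F_j\|^2/\mu^2)$, and then \eqref{e:bdg} to the last sum, with the moderate function $x\mapsto\Phi(x^2/\mu^2)$. This gives
\[
\Pb\Big(\max_j\|F_j\|>\mu\Big)\le C\,\E\Phi\Big(\sum_s|F_0(s)|^2\,\frac{1+\|R_D(\cdot,s)\|^2}{\mu^2}\Big)\le C\,\E\Phi\Big(\frac{1+S}{\mu^2}\Big).
\]
The last step is Jensen's inequality, first for the weights $|F_0(s)|^2$ and then for the conditional expectation. Combining this with \eqref{e:SY} and \eqref{e:psi},
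\begin{equation}\label{e:min}
c\mu^{-\kappa}\le\E\min\{(Y/\mu)^2,(Y/\mu)^{2\kappa}\}.
\end{equation}

If $\kappa=2$, the right side is $o(\mu^{-2})$ by dominated convergence, a contradiction. So $\kappa>2$. By Lemma \ref{l:tail}(ii), $\Pb(Y>x)\le Cx^{-\kappa}$. The events $\{Y\le\varepsilon\mu\}$ and $\{Y>\mu/\varepsilon\}$ therefore contribute at most $C(\varepsilon^\kappa+\varepsilon^{\kappa-2})\mu^{-\kappa}$ to \eqref{e:min}. The remainder contributes at most $\varepsilon^{-2}\Pb(Y>\varepsilon\mu)$. Fixing a small $\varepsilon$ proves the first bound in \eqref{e:sharp}. It implies $\E S^{q/2}\ge\E R_*^q=\infty$ for $q\ge\kappa$. Integrating the tail of $Y$ in \eqref{e:SY} gives $\E\Phi_{r,r'}(S/\mu^2)\le C\mu^{-\kappa}$.

The kernel $\Gamma^\top$ has the same $\kappa$. Its loop gain is also less than one, by the argument of \ref{p:ms} and $\E S^*<\infty$. Applying the above to $\Gamma^\top$ proves the statements about $S^*$. \qed

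\subsection{Proof of Lemma \ref{l:obs}}\label{p:obs}

Condition on $\mathcal F_{k(t)}$, which determines $v(t)$. By Lemma \ref{l:ker}(iv), choose $u=(1,k)$ with $1\le k\le k_0$ and $|\Lambda(u)v(t)|\ge c|v(t)|$. We have $\partial_t\zeta(t+u)=R^\zeta v(t)$, where $R^\zeta$ is obtained from $R(t+u,t)$ by replacing the leftmost $\Gamma$ in each term of \eqref{e:R} by $\Lambda$. It has mean $\Lambda(u)$ and depends on at most $2k_0$ transmissions, all later than $t$. So $|R^\zeta v(t)|\ge c|v(t)|$ with probability at least $p_*^{2k_0}$, and \eqref{e:flip} proves the first assertion.

For the second, fix $\lambda>0$ and let $\mathcal A=\{\sup_{i,k}i^{-\gamma}|\zeta_i(k)|\ge2^{-\gamma}c\lambda\}$. Only finitely many $v(t)$ are nonzero up to any given time. Hence, almost surely, there are infinitely many times $k$ at which $|v_i(k)|\ge\lambda i^\gamma$ for some $i$. At each of them $\Pb(\mathcal A\mid\mathcal F_k)\ge c$. By L\'evy's zero-one law these conditional probabilities converge to $\one_{\mathcal A}$, so $\Pb(\mathcal A)=1$. As $\lambda$ is arbitrary, the proof is complete. \qed

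\end{document}
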